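\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dual}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the multiplier rule\\ under a Slater condition without interior points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wachsmuth proved that a program in $L^p$, $1\le p\le\infty$, with pointwise bounds and finitely many linear constraints has Lagrange multipliers at every local minimizer, provided that some feasible point satisfies the bounds strictly almost everywhere. We give an elementary proof. After deleting superfluous constraints, we separate a point from a convex set in a finite-dimensional space, and a linear dependence argument shows that the multiplier of the objective is nonzero. The proof is the same for all $p$ and uses neither Farkas' lemma nor any theory of polyhedral or polyhedric sets. It also covers finitely many nonlinear inequalities.
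\end{abstract}

\noindent\textbf{MSC:} 49K27, 90C46

\section{Introduction}

This note concerns programs in $L^p(\mu)$ of the form
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
\text{Minimize}\quad & f(x)\\
\text{s.t.}\quad & x_a\le x\le x_b && \text{$\mu$-a.e.\ on $\Omega$},\\
& \dual{g_i}{x}\le a_i && \forall i=1,\dots,n,\\
& \dual{h_j}{x}= b_j && \forall j=1,\dots,m.
\end{aligned}
\end{equation}
For $p<\infty$, the box
\[
K:=\{x\in L^p(\mu)\mid x_a\le x\le x_b\ \text{$\mu$-a.e.}\}
\]
usually has no interior points. The main theorem of Wachsmuth \cite[Section~3]{W} states that Lagrange multipliers nevertheless exist if there is a Slater point, that is, a feasible $\hat x$ with $x_a<\hat x<x_b$ a.e. The functionals $g_i,h_j$ may be linearly dependent, and the inequalities involving $g_i$ may be active at $\hat x$. We reprove this result in full as Theorem~\ref{thm:linear}. The extension to nonlinear inequalities follows in Section~\ref{sec:nonlinear}. We do not revisit the converse results of \cite[Section~4]{W}.

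The idea is as follows. Ordinary separation produces Fritz John multipliers, and the whole difficulty is that the multiplier of the objective might vanish. If it does, the Slater point forces the constraints to be linearly dependent. In general, this is no contradiction. It becomes one if we first delete constraints until each remaining one is needed for optimality in the linearized problem. Then each constraint comes with a better point that violates only this constraint, and a linear dependence lets us average these points to a better feasible point.

The proof in \cite{W} computes the tangent cone of the feasible set by the theory of $n$-polyhedric sets and passes to polars. It then shows that a sum of two normal cones is closed, using an estimate in a weighted $L^1$ space, results on finitely generated cones and, for $p=1$, nets and the Krein--\v{S}mulian theorem. According to \cite[Section~1]{W}, Tr\"oltzsch had treated equality constraints in reflexive spaces in 1977 by linear programming duality.

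The shortest other derivation known to us uses the quasi-relative interior of Borwein and Lewis \cite{BL}, which they introduced to prove duality theorems for convex programs with finitely many linear constraints. A Slater point lies in the quasi-relative interior of $K$ (with respect to the weak-$\star$ topology if $p=\infty$). Hence, the theorem can be deduced from the normal cone intersection rule \cite[Theorem~4.1]{CMNS}, Farkas' lemma and the description of the normals to $K$. The work is then done by the intersection rule. It rests on a separation theorem of Ng and Song, which is reduced, via a theorem on linear images of quasi-relative interiors, to Rockafellar's polyhedral separation theorem \cite[Theorem~20.2]{R}. The latter is in turn proved from ordinary separation, the calculus of relative interiors and the structure theory of polyhedral cones; see \cite[Section~3]{CMNS} for this chain. Of all these ingredients, we keep only ordinary separation and the description of the normals to $K$. The rest is replaced by the fact that a square matrix with dependent rows has dependent columns.

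Both of our devices have classical sources. Minimal infeasible subsystems appear in the proof of Farkas' lemma by Conforti, Di~Summa and Zambelli, presented in \cite[Theorem~10]{vS}. The averaging step is adapted from Radon's proof of Helly's theorem \cite{Radon}. Our contribution is to combine them in order to exclude degenerate Fritz John multipliers.

\section{Preliminaries}

\begin{assumption}[Standing assumption]
We fix a $\sigma$-finite measure space $(\Omega,\Sigma,\mu)$, conjugate exponents $p,p'\in[1,\infty]$ and measurable functions $x_a,x_b\colon\Omega\to[-\infty,\infty]$.
\end{assumption}

For $\xi\in L^{p'}(\mu)$ and $x\in L^p(\mu)$, we write $\dual{\xi}{x}:=\int_\Omega\xi x\,\mathrm d\mu$. The only result that we quote is the basic separation theorem in $\R^d$, see \cite[Theorem~11.3]{R}: \emph{if $U\subset\R^d$ is nonempty and convex and $0\notin U$, then some $\lambda\in\R^d\setminus\{0\}$ satisfies $\lambda^\top v\ge0$ for all $v\in U$.}

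The following description of the normals to $K$ is well known. We will apply it once at the Slater point and once at the minimizer.

\begin{lemma}\label{lem:sign}
Let $\xi\in L^{p'}(\mu)$ and suppose that $z\in K$ minimizes $\dual{\xi}{\cdot}$ over $K$. Then $\xi\le0$ a.e.\ on $\{x_a<z\}$ and $\xi\ge0$ a.e.\ on $\{z<x_b\}$.
\end{lemma}

\begin{proof}
By $\sigma$-finiteness, there is $w\in L^p(\mu)$ with $w>0$. The function
\[
x:=\max\bigl\{x_a,\min\{x_b,\,z-w\sgn\xi\}\bigr\}
\]
lies between $z$ and $z-w\sgn\xi$. Hence, $x\in K$ and $\xi\,(x-z)\le0$ a.e. This product has a nonnegative integral by assumption, so it vanishes a.e. It is negative a.e.\ on $\{\xi>0,\ x_a<z\}$ and on $\{\xi<0,\ z<x_b\}$, so both sets are null.
\end{proof}

\section{Linear Constraints}

In \eqref{eq:P}, let $n,m\ge0$, $g_i,h_j\in L^{p'}(\mu)$, $a_i,b_j\in\R$ and $f\colon L^p(\mu)\to\R$. The feasible set $F$ is convex. For $x\in F$, we put $\mathcal A(x):=\{i\mid\dual{g_i}{x}=a_i\}$.

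\begin{definition}
A \emph{Slater point} of \eqref{eq:P} is a point $\hat x\in F$ with $x_a<\hat x<x_b$ a.e.
\end{definition}

The core of the argument is the next lemma. Its statement is a version of the convex Farkas lemma, cf.\ \cite[Theorem~21.2]{R} and \cite{BL}.

\begin{lemma}\label{lem:main}
Let $\ell_i=\dual{\xi_i}{\cdot}-c_i$ with $\xi_i\in L^{p'}(\mu)$ and $c_i\in\R$, $i=0,\dots,N$. Let $\hat x\in L^p(\mu)$ satisfy $x_a<\hat x<x_b$ a.e.\ and $\ell_i(\hat x)\le0$ for $i=1,\dots,N$. If the system
\begin{equation}\label{eq:system}
x\in K,\qquad \ell_0(x)<0,\qquad \ell_i(x)\le0\quad\forall i=1,\dots,N
\end{equation}
has no solution, then there are $\lambda_1,\dots,\lambda_N\ge0$ with $\ell_0+\sum_{i=1}^N\lambda_i\ell_i\ge0$ on $K$.
\end{lemma}

\begin{proof}
Delete constraints $\ell_i\le0$, one at a time, as long as \eqref{eq:system} stays unsolvable, and give them the multiplier zero. We may thus assume that none can be deleted (possibly $N=0$). Then, for each $j=1,\dots,N$, there is $y_j\in K$ with
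\begin{equation}\label{eq:points}
\ell_0(y_j)<0,\qquad \ell_i(y_j)\le0\quad\forall i\ne j.
\end{equation}

The set
\[
U:=\{v\in\R^{N+1}\mid \exists x\in K:\ \ell_i(x)<v_i\ \ \forall i=0,\dots,N\}
\]
is nonempty and convex, and $0\notin U$. Choose $\lambda\ne0$ with $\lambda^\top v\ge0$ on $U$. Letting $v_i\to\infty$ shows $\lambda_i\ge0$, and letting $v\to(\ell_0(x),\dots,\ell_N(x))$ shows
\begin{equation}\label{eq:FJ}
\ell(x):=\sum_{i=0}^N\lambda_i\ell_i(x)\ge0\qquad\forall x\in K.
\end{equation}
If $\lambda_0>0$, we divide by $\lambda_0$ and are done.

Suppose that $\lambda_0=0$. Then $\ell(\hat x)\le0$, so $\hat x$ minimizes $\ell$ over $K$ with value zero. By Lemma~\ref{lem:sign}, the linear part of $\ell$ vanishes, and hence $\sum_{i=1}^N\lambda_i\ell_i\equiv0$. The square matrix $(\ell_i(y_j))_{i,j=1}^N$ therefore has dependent rows, and thus dependent columns. That is, there is $t\in\R^N$ with
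\[
\sum_{j=1}^N|t_j|=1,\qquad \sum_{j=1}^N t_j\,\ell_i(y_j)=0\quad\forall i=1,\dots,N.
\]
The convex combination $y:=\sum_{j=1}^N|t_j|\,y_j\in K$ satisfies $\ell_0(y)<0$. For $i=1,\dots,N$, we have
\[
\ell_i(y)=\sum_{j=1}^N\bigl(|t_j|-\sgn(t_i)\,t_j\bigr)\,\ell_i(y_j)\le0
\]
by \eqref{eq:points}, because all coefficients are nonnegative and the one with $j=i$ is zero. Thus, $y$ solves \eqref{eq:system}, a contradiction.
\end{proof}

We now obtain the main theorem of \cite{W}.

\begin{theorem}\label{thm:linear}
Let $\bar x$ be a local minimizer of \eqref{eq:P} at which $f$ is Fr\'echet differentiable with $f'(\bar x)\in L^{p'}(\mu)$ (this inclusion is automatic for $p<\infty$). If \eqref{eq:P} has a Slater point, then there are $\zeta\in L^{p'}(\mu)$, $\alpha_i\ge0$ for $i\in\mathcal A(\bar x)$, and $\beta_1,\dots,\beta_m\in\R$ with
\begin{equation}\label{eq:stat}
f'(\bar x)+\zeta+\sum_{i\in\mathcal A(\bar x)}\alpha_ig_i+\sum_{j=1}^m\beta_jh_j=0
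\end{equation}
and
\begin{equation}\label{eq:signs}
\begin{aligned}
\zeta&\le0 &&\text{a.e.\ on }\{x_a=\bar x<x_b\},\\
\zeta&=0 &&\text{a.e.\ on }\{x_a<\bar x<x_b\},\\
\zeta&\ge0 &&\text{a.e.\ on }\{x_a<\bar x=x_b\}.
\end{aligned}
\end{equation}
Moreover, $\zeta=\zeta_b-\zeta_a$, where $\zeta_a:=\max(-\zeta,0)$ vanishes a.e.\ on $\{x_a<\bar x\}$ and $\zeta_b:=\max(\zeta,0)$ vanishes a.e.\ on $\{\bar x<x_b\}$.
\end{theorem}

\begin{proof}
Differentiating $f$ along segments in $F$ gives $\ell_0(x):=\dual{f'(\bar x)}{x-\bar x}\ge0$ for all $x\in F$. We apply Lemma~\ref{lem:main} to $\ell_0$ and the functions $\dual{g_i}{\cdot}-a_i$ and $\pm(\dual{h_j}{\cdot}-b_j)$. This yields $\alpha_i\ge0$ and $\beta_j\in\R$ with
\[
L(x):=\ell_0(x)+\sum_{i=1}^n\alpha_i\bigl(\dual{g_i}{x}-a_i\bigr)+\sum_{j=1}^m\beta_j\bigl(\dual{h_j}{x}-b_j\bigr)\ge0\qquad\forall x\in K.
\]
At $x=\bar x$, every summand is nonpositive and hence zero. Therefore, $\alpha_i=0$ for $i\notin\mathcal A(\bar x)$, and $\bar x$ minimizes $L$ over $K$. Define $\zeta\in L^{p'}(\mu)$ by \eqref{eq:stat}. The linear part of $L$ is $-\zeta$, so Lemma~\ref{lem:sign} gives $\zeta\ge0$ a.e.\ on $\{x_a<\bar x\}$ and $\zeta\le0$ a.e.\ on $\{\bar x<x_b\}$. This proves \eqref{eq:signs} and the claims on $\zeta_a,\zeta_b$.
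\end{proof}

\begin{remark}
The deletion of constraints is what makes ordinary separation sufficient. Without it, every equality constraint would give a solution of \eqref{eq:FJ} with $\lambda_0=0$, by putting equal weights on its two inequalities.
\end{remark}

\begin{remark}
Two ingredients of the earlier proofs are now consequences. For $K=L^p(\mu)=\R^d$, $c_i=0$ and $\hat x=0$, Lemma~\ref{lem:main} is Farkas' lemma. Further, if a Slater point exists, Theorem~\ref{thm:linear} with $f=-\dual{\xi}{\cdot}$ shows that the normal cone
\[
\{\xi\in L^{p'}(\mu)\mid\dual{\xi}{x-\bar x}\le0\ \ \forall x\in F\}
\]
at $\bar x\in F$ consists of the sums $\zeta+\sum_{i\in\mathcal A(\bar x)}\alpha_ig_i+\sum_j\beta_jh_j$ with $\alpha_i\ge0$ and $\zeta$ as in \eqref{eq:signs}. The set of these sums is therefore closed in the topology $\sigma(L^{p'},L^p)$, which gives the closedness lemma of \cite[Section~3]{W}.
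\end{remark}

\section{Nonlinear Constraints}\label{sec:nonlinear}

Lemma~\ref{lem:main} also yields the multiplier rule of \cite[Section~5]{W}, with differentiability needed only at the minimizer. We add to \eqref{eq:P} the constraints $G_k(x)\le0$, $k=1,\dots,r$, where $G_k\colon L^p(\mu)\to\R$, and put $\mathcal B(x):=\{k\mid G_k(x)=0\}$.

\begin{theorem}
Let $\bar x$ be a local minimizer of the extended problem at which $f$ and all $G_k$ are Fr\'echet differentiable with derivatives in $L^{p'}(\mu)$. Suppose that a Slater point $\hat x$ of \eqref{eq:P} satisfies $\dual{G_k'(\bar x)}{\hat x-\bar x}<0$ for all $k\in\mathcal B(\bar x)$. Then the conclusion of Theorem~\ref{thm:linear} holds with an additional term $\sum_{k\in\mathcal B(\bar x)}\gamma_kG_k'(\bar x)$, $\gamma_k\ge0$, on the left-hand side of \eqref{eq:stat}.
\end{theorem}

\begin{proof}
Let $\ell_0(x):=\dual{f'(\bar x)}{x-\bar x}$ and $q_k(x):=\dual{G_k'(\bar x)}{x-\bar x}$ for $k\in\mathcal B(\bar x)$. Suppose that some $x\in F$ satisfies $\ell_0(x)<0$ and $q_k(x)\le0$ for all these $k$. After moving $x$ slightly towards $\hat x$, all of these inequalities are strict. For small $s>0$, the point $\bar x+s(x-\bar x)$ is then feasible for the extended problem and has a smaller objective value than $\bar x$, which is impossible. Hence, Lemma~\ref{lem:main} applies with the $q_k$ added to the list of constraints. Since $q_k(\bar x)=0$, the rest of the proof of Theorem~\ref{thm:linear} carries over with $\sum_k\gamma_kq_k$ added to $L$.
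\end{proof}

\end{document}
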